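\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem*{assumone}{Assumption (A1)}
\newtheorem*{assumtwo}{Assumption (A2)}
\newtheorem*{oracle}{Oracle 1}
\numberwithin{equation}{section}
\numberwithin{algorithm}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Lib}{\mathcal{L}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Bcl}{\bar{B}}
\newcommand{\id}{\mathrm{id}}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\lead}{in}
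\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\diam}{diam}

\title{Minimizing finite max-type functions with a nearly optimal order of convergence via weighted normal forms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Newton's method converges quadratically to a minimum with quadratic growth. We prove a nonsmooth analogue that needs no convexity, constraint qualification, or strict complementarity. Let $f$ be the maximum of finitely many $\C^{q+1}$ functions of $n$ variables, let $f$ grow with order $p\le q$ around its minimum, and let an oracle return the derivatives up to order $q$ of one active function. We first construct a method that converges locally with R-order $q+2-p$ and, apart from finitely many restarts, calls the oracle at most $n+1$ times per iteration, however many functions there are. Its globalization has order at least $(q+2-p)^{1/(n+1)}$ per oracle call. We then show that no deterministic method can guarantee an order above $(q+2-p)^{1/n}$ on this class. The optimal order is determined exactly for $p=1$, and for even $p$ with at most $n$ functions. A variant with at most $\binom{n+p}{p}$ calls per iteration applies to piecewise $\C^{q+1}$ functions with the same growth that are not of max-type. All results are asymptotic and count only oracle calls.
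\end{abstract}

\section{Introduction}\label{sec:intro}

A local optimization method turns derivative information into a better approximation of a minimum $x^*$, and its order of convergence measures how well it does so. For a $\C^3$ function with quadratic growth, one evaluation of the gradient and the Hessian suffices to square the error. For a function $f=\max_{s\in S}f_s$ on $\R^n$ that is given as a black box, an evaluation reveals only one selection function $f_s$. Their number may be exponential in $n$, their gradients may be dependent, and some of them may be active only in thin cusps at $x^*$. It is therefore not clear how many evaluations are needed to square the error, or whether this number can be bounded in terms of $n$ at all.

The following results come closest to this question:
\begin{itemize}
\item Gebken and Ulbrich \cite{GU1} minimize the maximum of Taylor expansions of order $q$ over a trust region. If $f$ grows with order $p\le q$, their serious steps converge with R-order $(q+\sigma)/p$ for any fixed $\sigma\in(0,1)$. For finite $S$, a serious step takes at most $|S|$ oracle calls, which gives the order $((q+\sigma)/p)^{1/|S|}$ per call. They observe that their method can use all $|S|$ calls, and that their analysis does not recover the order $2$ of Newton's method for $p=q=2$. A globalization is given in \cite{GU2}.
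\item The bundle Newton method of Lewis and Wylie \cite{LW} converges $|S|$-step quadratically. It requires affinely independent gradients, strict complementarity, and an initial point for each selection function.
\item SuperPolyak \cite{CD} converges superlinearly with first-order information if the minimum is sharp ($p=1$) and the optimal value is known. The $\mathcal{VU}$-algorithm \cite{MS} converges superlinearly in serious steps for convex functions under regularity assumptions.
\item If all selection functions are accessible, less regularity is needed. Anitescu \cite{An} proves superlinear convergence for nonlinear programs under quadratic growth and the Mangasarian--Fromovitz condition. For a single function that is uniformly convex of degree $p$, tensor methods have order $q/(p-1)$ \cite{DN}.
\end{itemize}
For first-order methods with linear or nearly linear rates on related classes, see \cite{DJ,ZS}.

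We use the oracle and the growth assumption of \cite{GU1}, assume that $S$ is finite and that the $f_s$ are $\C^{q+1}$, and set
\[
\rho:=q+2-p\ge2 .
\]
Our main result (Cor.~\ref{cor:optimal}) is that the best order per oracle call that a deterministic method can guarantee on this class lies between
\[
\rho^{1/(n+1)}\qquad\text{and}\qquad\rho^{1/n}.
\]
It equals the first value for $p=1$. If $p$ is even and $|S|\le m\le n$, it equals $\rho^{1/m}$. In particular, for $p=q=2$, quadratic growth alone allows $(n+1)$-step R-quadratic convergence. For Ex.~6.2 of \cite{GU1}, where $n=50$, $|S|=2^{40}$, and $p=q=2$, the guaranteed order per call rises from less than $1.5^{2^{-40}}$ to $2^{1/51}$. The order $\rho$ per iteration is also attained for continuous selections that are not of max-type, with at most $\binom{n+p}{p}$ calls per iteration (Thm.~\ref{thm:piecewise}).

The idea is to locate $x^*$ by equations instead of minimizing a model. In suitable polynomial coordinates centered at $x^*$, and for suitable weights of these coordinates, the Taylor coefficients of low weight of certain functions $f_s-f(x^*)$ vanish. We show that $n+1$ selection functions suffice for these equations to determine $x^*$ in a Lipschitz stable way, and that they can be ordered so that the earlier ones tell us where to find the next. Our weights and coordinates are modeled on Catlin's multitype and its computation by Kol\'a\v{r} \cite{Ca,Ko}, and on the centers of weighted resolution of singularities \cite{ATW}, although no result from these works is used. Restoring fast convergence by adding equations for derivatives is the principle of deflation \cite{LVZ}. The study of optimal orders goes back to work on root finding such as \cite{BWW}.

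As in \cite{GU1}, nonconvex subproblems are assumed to be solved globally, and their cost is not counted. The neighborhood in which fast convergence sets in depends on $f$, and we do not estimate it. Infinite index sets are not covered.

Sec.~\ref{sec:prelim} fixes the assumptions. Sec.~\ref{sec:forms} introduces weighted normal forms and proves the error estimates on which the local methods of Sec.~\ref{sec:local} rest. These methods are globalized in Sec.~\ref{sec:global}. Sec.~\ref{sec:lower} bounds the order of arbitrary deterministic methods, and Sec.~\ref{sec:outlook} lists open questions.

\section{Preliminaries}\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean norm and $\Bcl_r(x)$ for closed balls. For a polynomial or a polynomial map, $\|\cdot\|$ is the largest absolute value of a coefficient. The coefficient of $u^\alpha$ in the Taylor expansion of $g$ at $0$ is $[g]_\alpha$. Throughout, $1\le p\le q$ are known integers and $U\subseteq\R^n$ is open. The letter $C$ denotes constants that may change from line to line.

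\begin{assumone}
The function $f:U\to\R$ is continuous. There are a finite set $S$ and $\C^{q+1}$ functions $f_s:U\to\R$, $s\in S$, such that $A(x):=\{s\in S:f_s(x)=f(x)\}$ is nonempty for all $x\in U$. There are $x^*\in U$ and $\beta>0$ such that, with $f^*:=f(x^*)$,
\begin{equation}\label{eq:growth}
f(x)\ge f^*+\beta\|x-x^*\|^p\qquad\forall x\in U.
\end{equation}
\end{assumone}

\begin{assumtwo}
(A1) holds and $f=\max_{s\in S}f_s$.
\end{assumtwo}

\begin{oracle}
For $y\in U$, the oracle returns the Taylor polynomial of degree $q$ at $y$ of $f_s$ for some $s\in A(y)$. The index $s$ is not returned.
\end{oracle}

Let $\Pol$ be the space of polynomials on $\R^n$ of degree at most $p$ without constant term. For $s\in A(x^*)$, the \emph{jet} $P_s\in\Pol$ is the Taylor polynomial of degree $p$ of $f_s(x^*+\cdot)-f^*$ at $0$. For $y$ near $x^*$, continuity gives $A(y)\subseteq A(x^*)$. If the oracle returns the polynomial $T$ of $f_s$ at such a point $y$, then Taylor's theorem shows that for $x$ near $x^*$ and $0\le\nu\le p$,
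\begin{align}
\|D^\nu(f_s-T)(x)\|&\le C\|x-y\|^{q+1-\nu},\label{eq:taylor1}\\
\|D^\nu(f_s-f^*-P_s(\cdot-x^*))(x)\|&\le C\|x-x^*\|^{p+1-\nu}.\label{eq:taylor2}
\end{align}
The terms of degree $1,\dots,p$ of $T(y+\cdot)$ form the \emph{observed jet}. It differs from $P_s$ by $O(\|y-x^*\|)$.

A \emph{method} is a deterministic rule that, after $l$ oracle calls, produces an approximation $\hat x^l$ and the point in $U$ for the next call. Its \emph{order per oracle call} on $f$ is
\[
\liminf_{l\to\infty}\ \max\{1,-\log\|\hat x^l-x^*\|\}^{1/l}.
\]

\section{Weighted normal forms and error estimates}\label{sec:forms}

Consider $f(x)=\max\{x_1-x_2^2,\ x_2^2-x_1,\ x_2^4\}$, which grows with order $4$. The minimum of a perturbed model determines $x_2^*$ only up to the fourth root of the model error. In the coordinates $x=(u_1+u_2^2,u_2)$, the selection functions are $\pm u_1$ and $u_2^4$. If $u_1$ has weight $1$ and $u_2$ has weight $1/4$, they contain no monomial of weight below $1$. Shifting the origin by $e$ in the direction $u_2$ creates the term $4eu_2^3$, so the shift can be read off without taking a root. The same weights describe the cusp $|u_1|\le u_2^4$ in which the third function is active. This section makes both observations general.

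For weights $w\in(0,1]^n$ let $\delta_tu:=(t^{w_1}u_1,\dots,t^{w_n}u_n)$. The monomial $u^\alpha$ has \emph{weight} $\langle w,\alpha\rangle$. The \emph{order} $\ord G$ of a polynomial $G$ is the least weight of its monomials, with $\ord0=\infty$. The \emph{leading form} $\lead G$ is the sum of the terms of this weight. For $G\ne0$,
\begin{equation}\label{eq:lead}
t^{-\ord G}\,G(\delta_tu)\to\lead G(u)\qquad(t\searrow0),
\end{equation}
uniformly for bounded $u$. We identify a polynomial map $X:\R^n\to\R^n$ with the vector field $\sum_iX_i\partial_i$ and give its term $u^\alpha\partial_i$ the weight $\langle w,\alpha\rangle-w_i$. The \emph{negative part} of $X$ is the sum of its terms of negative weight, and $X$ is \emph{negative} if it equals its negative part. Negative fields form a finite-dimensional space. If $w_i$ is the smallest weight, the component $X_i$ of a negative field is constant. Let $\omega_0:=1/(p+\frac12)$.

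\begin{definition}\label{def:form}
Let $\F=(\psi,w,\M)$ consist of a polynomial map $\psi:\R^n\to\R^n$ with polynomial inverse and $\psi(0)=0$, rational weights
\[
1\ge w_1\ge\dots\ge w_c>w_{c+1}=\dots=w_n=:\omega\ge\omega_0\qquad(0\le c<n),
\]
and a finite list $\M$ of \emph{marked polynomials} $(Q_k,\mu_k)\in\Pol\times(0,1]$. Let $G_k:=Q_k\circ\psi$, let $h_k$ be the sum of the terms of weight $\mu_k$ of $G_k$, and let
\[
\K:=\{X\text{ negative}:Xh_k=0\text{ for all }k\}.
\]
We call $\F$ a \emph{normal form} if
\begin{enumerate}[label=(N\arabic*),leftmargin=1.2cm]
\item $\ord G_k\ge\mu_k$ for all $k$, with equality if $\mu_k<1$,
\item the only $X\in\K$ with $X_{c+1}=\dots=X_n=0$ is $X=0$,
\item $0\in\aff\{\nabla Q_k(0):\mu_k=1\}$.
\end{enumerate}
It is \emph{complete} if $\K=\{0\}$ and $\omega\ge1/p$.
\end{definition}

By (N2), $\dim\K\le n-c$. Since $(p+1)\omega>1$, monomials of weight at most $1$ have degree at most $p$. If $\psi=\id$, $w=(1,\dots,1)$, and all $\mu_k=1$, then (N1) and (N2) hold automatically. The first lemma shows how to proceed from such a starting point towards a complete normal form.

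\begin{lemma}\label{lem:successor}
Let $\F$ be a normal form with $\omega\ge1/p$ and $\K\ne\{0\}$. Let $c^+:=n-\dim\K$ and write $u=(v,z)\in\R^{c^+}\times\R^{n-c^+}$.
\begin{enumerate}[label=(\alph*)]
\item There is a polynomial map $\chi$ with polynomial inverse that commutes with all $\delta_t$, such that $h\circ\chi$ is independent of $z$ for every polynomial $h$ annihilated by $\K$.
\item Let $w(\sigma):=(w_1,\dots,w_{c^+},\sigma,\dots,\sigma)$. Consider the affine functions $\sigma\mapsto\langle w(\sigma),\alpha\rangle$, $|\alpha|\le p$, and the constant function $1$. Let $\Omega$ consist of $\omega_0$ and all points where two different ones of these functions agree, and let $\omega^+$ be the largest element of $\Omega$ below $\omega$. Then the \emph{successor} $\F^+:=(\psi\circ\chi,w(\omega^+),\M)$ is a normal form.
\item One can pass to a successor only finitely many times in a row, even if marked polynomials are added in between.
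\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{(a)} All terms of $h_k$ have the same weight. Hence, if $X\in\K$, the sum of the terms of $X$ of any fixed weight is in $\K$. For a weight other than $-\omega$, its last $n-c$ components vanish, so it is zero by (N2). Thus all fields in $\K$ have weight $-\omega$. After a linear change of the last $n-c$ variables, which we include in $\chi$, (N2) yields a basis $X^a$, $c^+<a\le n$, of $\K$ such that $X^a_a=1$ and $X^a_i=0$ for all other $i>c$.

Let $\Gamma_z$ be the time-one flow of $\sum_az_aX^a$. The $i$-th component of this field depends only on variables of weight less than $w_i$. Successive integration therefore shows that $\Gamma_z(u)$ is polynomial in $(z,u)$. Set $\chi(v,z):=\Gamma_z(v,0)$. The flow adds $z$ to the last $n-c^+$ variables, so flowing backwards gives a polynomial inverse of $\chi$. Since the $X^a$ have weight $-\omega$, we have $\delta_t\circ\Gamma_z=\Gamma_{t^\omega z}\circ\delta_t$, so $\chi$ commutes with $\delta_t$. If $\K$ annihilates $h$, then $h(\chi(v,z))=h(v,0)$.

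\textbf{(b)} The map $\chi$ fixes $0$ and preserves the weights of polynomials and of vector fields. We may thus replace $\psi$ by $\psi\circ\chi$. Then $h_k=h_k(v)$, and by comparing dimensions, $\K$ is spanned by the fields $\partial/\partial z_a$. In particular,
\begin{equation}\label{eq:rigid}
\text{no nonzero negative field in the variables $v$ alone annihilates all $h_k$.}
\end{equation}
By (N1), each $\mu_k$ is $1$ or the weight of a monomial in $v$, so it is one of the affine functions defining $\Omega$. A monomial of $G_k$ outside $h_k$ has weight above $\mu_k$ at $\sigma=\omega$, and hence at least $\mu_k$ at $\sigma=\omega^+$. This proves (N1) for $\F^+$, and the new forms satisfy $h_k^+(v,0)=h_k(v)$.

For (N2), let $X=\sum_\alpha z^\alpha X^{(\alpha)}$ be negative for the new weights, where the $X^{(\alpha)}$ are fields in $v$ alone, and let $Xh_k^+=0$ for all $k$. Every $X^{(\alpha)}$ is negative. If $X\ne0$, take $X^{(\alpha)}\neq0$ with $|\alpha|$ minimal. The coefficient of $z^\alpha$ in $Xh_k^+$ is $X^{(\alpha)}h_k$, which contradicts \eqref{eq:rigid}. Condition (N3) is unchanged.

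\textbf{(c)} The number $c$ never decreases. While it stays constant, $\omega$ decreases within a fixed finite set $\Omega$.
\end{proof}

Next we show that a change of coordinates that almost preserves (N1) has a small negative part. We need this at every scale $\tau$, and write $\phi_\tau:=\delta_\tau^{-1}\circ\phi\circ\delta_\tau$. In $\phi_\tau$, a term of $\phi$ of weight $a$ is multiplied by $\tau^a$. Call $(k,\alpha)$ \emph{low} if $\langle w,\alpha\rangle<\mu_k$.

\begin{lemma}\label{lem:stability}
For every normal form and every $\bar d\in\N$ there are $\kappa,C>0$ with the following property. Let $\tau\in(0,1]$, $\eta\in\R$, and let $\phi$ be a polynomial map of degree at most $\bar d$ with $\|\phi_\tau-\id\|\le\kappa$. Then the negative part $X^\tau$ of $\phi_\tau$ satisfies
\begin{equation}\label{eq:stability}
\|X^\tau\|\le C\max_{i>c}|X^\tau_i|+C\max_{(k,\alpha)\text{ low}}\tau^{\langle w,\alpha\rangle-\mu_k}\,\big|[G_k\circ\phi-\eta]_\alpha\big| .
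\end{equation}
If $\K=\{0\}$, the first summand can be omitted.
\end{lemma}

\begin{proof}
\textbf{Part 1:} By (N1), $G_{k,\tau}:=\tau^{-\mu_k}G_k\circ\delta_\tau$ extends continuously to $\tau=0$, with $G_{k,0}=h_k$. For negative $X$ and $\eta'\in\R$ let
\[
L_\tau(X,\eta'):=\Big((X_i)_{i>c},\ \big([XG_{k,\tau}-\tau^{1-\mu_k}\eta']_\alpha\big)_{(k,\alpha)\text{ low}}\Big),
\]
where $0^0:=1$ and the first entry is omitted if $\K=\{0\}$. This linear map depends continuously on $\tau\in[0,1]$. Suppose that $L_\tau(X,\eta')=0$. For $\mu_k=1$ and $\alpha=0$ we obtain $\langle\nabla G_{k,\tau}(0),X(0)\rangle=\eta'$. The affine combination from (N3) also makes these gradients vanish, so $\eta'=0$. If $X\ne0$, let $X'$ be the sum of its terms of least weight $a<0$. Then $X'h_k$ is the part of $XG_{k,\tau}$ of weight $\mu_k+a<\mu_k$, so it vanishes. Hence $X'\in\K$, which contradicts (N2) or $\K=\{0\}$, respectively. Thus $L_\tau$ is injective, and by compactness, $\|X\|\le C\|L_\tau(X,\eta')\|$ with $C$ independent of $\tau$.

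\textbf{Part 2:} The $i$-th component of $\phi_\tau-X^\tau$ has order at least $w_i$. So $G_{k,\tau}\circ(\phi_\tau-X^\tau)$ has order at least $\mu_k$, and for low $(k,\alpha)$,
\[
[G_{k,\tau}\circ\phi_\tau]_\alpha=\Big[\int_0^1\langle\nabla G_{k,\tau}\circ(\phi_\tau-\lambda X^\tau),X^\tau\rangle\,d\lambda\Big]_\alpha=[X^\tau G_{k,\tau}]_\alpha+O(\kappa\|X^\tau\|).
\]
Moreover, $G_{k,\tau}\circ\phi_\tau-\tau^{-\mu_k}\eta=\tau^{-\mu_k}(G_k\circ\phi-\eta)\circ\delta_\tau$. Part 1 with $\eta'=\eta/\tau$ gives \eqref{eq:stability} up to a term $O(\kappa\|X^\tau\|)$, which can be absorbed if $\kappa$ is small.
\end{proof}

We now fit a normal form to oracle data. Let $Q_k=P_{s_k}$ be jets of $f$, and let $T_k$ be a Taylor polynomial of degree $q$ of $f_{s_k}$. Given a trust region $\Bcl_\eps(x)$, a sampling radius $r$, a tolerance $\gamma$, and an approximation $\hat\psi$ of $\psi$, consider the subproblem
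\begin{equation}\label{eq:fit}
\begin{aligned}
\min_{\bar x,\varphi,\theta}\quad&\max_{(k,\alpha)\text{ low}}\ r^{|\alpha|}\,\big|[T_k(\bar x+\varphi(\cdot))-\theta]_\alpha\big|\\
\text{s.t.}\quad&\|\bar x-x\|\le\eps,\qquad\varphi(0)=0,\qquad\|\varphi-\hat\psi\|\le\gamma .
\end{aligned}
\end{equation}
Here $\theta\in\R$, and $\varphi$ and $\hat\psi$ are polynomial maps of degree at most $\deg\psi$. If the problem is feasible, it has a solution, because $(\bar x,\varphi)$ ranges over a compact set and the objective is coercive in $\theta$.

\begin{lemma}\label{lem:fit}
Assume (A1), let $\F$ be a normal form with $Q_k=P_{s_k}$, and let $C_0\ge1$. There is some $C>0$ such that the following holds whenever $r$, $\gamma$, and $\eps/r$ are small enough. Let $\|x-x^*\|\le\eps$ and $\|\hat\psi-\psi\|\le\gamma$, let the centers of the $T_k$ lie in $\Bcl_{C_0r}(x^*)$, and let $(\bar x,\varphi,\theta)$ solve \eqref{eq:fit}.
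\begin{enumerate}[label=(\alph*)]
\item For $t:=r^{1/\omega}$ we have $\bar x+\varphi(\delta_tu)=x^*+\psi(\delta_t\Phi(u))$, where $\Phi$ is a polynomial map of degree at most $C$ with $\|\Phi-\id\|\le C(\gamma+\eps/r+\sqrt r)$.
\item If $\F$ is complete, then $\|\bar x-x^*\|\le Cr^\rho$.
\end{enumerate}
\end{lemma}

\begin{proof}
Low pairs have $|\alpha|\le p$, so (N1) gives $[f_{s_k}(x^*+\psi(\cdot))-f^*]_\alpha=[G_k]_\alpha=0$ for them. By \eqref{eq:taylor1} and the chain rule, replacing $T_k$ by $f_{s_k}$ changes the objective of \eqref{eq:fit} by $O(r^{q+1})$ on the feasible set. As $(x^*,\psi,f^*)$ is feasible, the solution satisfies $[f_{s_k}(\bar x+\varphi(\cdot))-\theta]_\alpha=O(r^{q+1-|\alpha|})$ for all low pairs. Let
\[
e:=\|\bar x-x^*\|\le2\eps,\qquad\eta:=\theta-f^*,\qquad\phi:=\psi^{-1}\circ(\bar x-x^*+\varphi).
\]
The degree of $\phi$ is bounded and $\|\phi-\id\|=O(\gamma+\eps)$. By \eqref{eq:taylor2},
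\begin{equation}\label{eq:residual}
[G_k\circ\phi-\eta]_\alpha=O\big(r^{q+1-|\alpha|}+e^{p+1-|\alpha|}\big)\qquad\text{for all low }(k,\alpha).
\end{equation}

\textbf{(a)} The identity holds for $\Phi=\phi_t$. Let $\tau\in[t,1]$. The terms of nonnegative weight of $\phi_\tau-\id$ are $O(\gamma+\eps)$. For $i>c$ we have $|X_i^\tau|=\tau^{-\omega}|\phi_i(0)|=O(\eps/r)$. For low pairs,
\[
\tau^{\langle w,\alpha\rangle-\mu_k}\le t^{\langle w,\alpha\rangle-\mu_k}\le t^{\omega|\alpha|-1}\le r^{|\alpha|-p-1/2}.
\]
By \eqref{eq:residual}, the second maximum in \eqref{eq:stability} is therefore $O(\sqrt r)$. So $\|X^\tau\|\le\kappa$ implies $\|X^\tau\|\le C(\eps/r+\sqrt r)<\kappa$. The premise holds at $\tau=1$. By continuity in $\tau$, it holds on all of $[t,1]$, which proves (a).

\textbf{(b)} Since $\omega\ge1/p$, low pairs have $|\alpha|\le p-1$. Lem.~\ref{lem:stability} with $\tau=1$ and \eqref{eq:residual} give $\|X^1\|\le C(r^\rho+e^2)$. On the other hand, $e=\|\psi(X^1(0))\|\le C\|X^1\|$. As $e$ is small, the term $e^2$ can be absorbed.
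\end{proof}

\section{Local methods of order $q+2-p$}\label{sec:local}

Like the method of \cite{GU1}, our methods start from a point $x^1$ and a radius $\eps_1$ with $x^*\in\Bcl_{\eps_1}(x^1)$ and use predetermined radii. Let
\begin{equation}\label{eq:radii}
\Lambda:=\log(1/\eps_1),\qquad\gamma:=\sqrt{\eps_1},\qquad r_j:=\Lambda\eps_j,\qquad\eps_{j+1}:=\Lambda r_j^\rho .
\end{equation}
We take $\eps_1$ so small that $\Lambda\ge1$ and $\Lambda^{\rho+1}\eps_1^{\rho-1}\le\frac12$. Then $\eps_{j+1}\le\eps_j/2$, the sequence $(\eps_j)_j$ vanishes with Q-order $\rho$, and $\log(1/\eps_j)\ge\rho^j/C$.

In iteration $j$ we use \eqref{eq:fit} with $x=x^j$, $\eps=\eps_j$, and $r=r_j$. There are two kinds of oracle calls. The \emph{direct call} with $u\in\R^n$ is made at $x^j+r_ju$. The \emph{call} $(\F,u)$ is made at $\bar x+\varphi(\delta_tu)$, where $(\bar x,\varphi,\theta)$ solves \eqref{eq:fit} for $\F$ and $t=r_j^{1/\omega}$.

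Normal forms depend discontinuously on the jets, which are known only approximately. We therefore use the following convention. All algebraic computations are written as programs that consist of arithmetic operations and sign tests. They are run on the observed jets, and \emph{every sign test treats numbers of absolute value at most $\gamma$ as zero}. This device is known from computer algebra \cite{SS} and from the identification of active constraints \cite{FFK}.

\begin{lemma}\label{lem:tests}
Suppose that such a program, with exact sign tests, terminates on an input $a$. If it is run with the above convention on an input $a+O(r_1)$, and $\eps_1$ is small enough, then all tests have the same outcome as in the exact run, and all computed numbers are within $\gamma$ of the exact ones.
\end{lemma}

\begin{proof}
The exact run computes finitely many numbers. Each is a rational function of the input that is smooth near $a$. As long as the two runs take the same branches, corresponding numbers thus differ by $O(r_1)$. Since $r_1/\gamma\to0$ and $\gamma\to0$ for $\eps_1\to0$, the next test also has the same outcome.
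\end{proof}

The successor in Lem.~\ref{lem:successor} is computed by such a program, as it involves only linear algebra and the composition and integration of polynomials. The computed map plays the role of $\hat\psi$ in \eqref{eq:fit}.

\subsection{Piecewise smooth functions}

Alg.~\ref{alg:piecewise} collects jets until they admit a complete normal form. As long as they do not, it calls the oracle at a point where all known selection functions are too small to satisfy \eqref{eq:growth}.

\begin{algorithm}[ht]
\caption{Iteration $j$ under (A1)}\label{alg:piecewise}
\begin{algorithmic}[1]
\State Call the oracle at $x^j$.
\Loop
\State Let $Q_1,\dots,Q_k$ be the jets observed in this iteration.
\If{$0\notin\aff\{\nabla Q_1(0),\dots,\nabla Q_k(0)\}$}
\State Solve $\langle\nabla Q_i(0),u\rangle=-1$, $i=1,\dots,k$, and make the direct call with $u$.\label{st:direct}
\Else
\State Let $\F$ have $\psi=\id$, $w=(1,\dots,1)$, and $\M=((Q_1,1),\dots,(Q_k,1))$.
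\State While $\omega\ge1/p$ and $\K\ne\{0\}$, replace $\F$ by its successor.
\State If $\F$ is complete, solve \eqref{eq:fit} and \Return $x^{j+1}:=\bar x$.
\State Otherwise, make the call $(\F,u)$ with $u=(0,\dots,0,1)$.\label{st:sample}
\EndIf
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:piecewise}
Assume (A1). There is some $\eps_{\max}>0$ such that for all $\eps_1\in(0,\eps_{\max}]$ and $x^1\in\Bcl_{\eps_1}(x^*)$, Alg.~\ref{alg:piecewise} generates points with $\|x^j-x^*\|\le\eps_j$ for all $j$. Each iteration makes at most $\min\{|S|,\binom{n+p}{p}\}$ oracle calls.
\end{theorem}

\begin{proof}
We use induction over the iterations and the calls within them. The symbol $o(1)$ refers to $\eps_1\to0$, uniformly in $j$. Note that $r_j$, $\gamma$, and $\eps_j/r_j$ are $o(1)$.

\textbf{Part 1:} There are finitely many lists of distinct jets of $f$. The exact computations for these lists produce finitely many normal forms and points $u$, so all constants can be chosen uniformly. To a direct call we assign $\psi=\id$, $w=(1,\dots,1)$, and $t=r_j$. Choose $C_0\ge1$ such that $\|\psi(\delta_tu')\|\le C_0t^\omega$ in all these cases, whenever $t\le1$ and $\|u'-u\|\le1$.

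Suppose that $\|x^j-x^*\|\le\eps_j$, and that the previous calls of the iteration were made in $\Bcl_{C_0r_j}(x^*)$ and have distinct jets. The observed jets have errors $O(r_1)$, so Lem.~\ref{lem:tests} applies. By Lem.~\ref{lem:fit}(a), or by inspection for a direct call, the next call is made at
\begin{equation}\label{eq:point}
y=x^*+\psi(\delta_tu'),\qquad u'=u+o(1),\qquad t^\omega=r_j,
\end{equation}
where $\psi$, $w$, and $u$ are the exact ones. In particular, $y\in\Bcl_{C_0r_j}(x^*)$. Let $P$ be the jet of the function returned at $y$. If $u_n\ne0$, then $\|y-x^*\|\ge r_j/C$, so \eqref{eq:growth} and \eqref{eq:taylor2} give
\begin{equation}\label{eq:large}
P(\psi(\delta_tu'))\ge t^{p\omega}/C .
\end{equation}

\textbf{Part 2:} In Step~\ref{st:direct} we have $0\le f(y)-f^*=r_j(\langle\nabla P(0),u\rangle+o(1))$, so $\langle\nabla P(0),u\rangle\ne-1$. In Step~\ref{st:sample}, \eqref{eq:lead} and \eqref{eq:large} give $\ord(P\circ\psi)\le p\omega<1$, whereas $\ord(Q_i\circ\psi)\ge1$ for all $i$. In both cases $P\notin\aff\{Q_1,\dots,Q_k\}$. So the jets of one iteration are affinely independent. Their number is at most $|S|$ and at most $\dim\Pol+1=\binom{n+p}{p}$. The iteration therefore ends with a complete normal form, and Lem.~\ref{lem:fit}(b) gives $\|x^{j+1}-x^*\|\le Cr_j^\rho\le\eps_{j+1}$.
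\end{proof}

\begin{remark}
Suppose that all selection functions can be evaluated. For small $\eps_1$, the set $A(x^*)$ consists of the $s$ with $|f_s(x^1)-f(x^1)|\le\gamma$. If Alg.~\ref{alg:piecewise} starts with the Taylor polynomials of all these functions at $x^j$, then by Part 2 it makes no further call. For $p=q=2$, this gives R-quadratic convergence for $\C^3$ minimax problems under quadratic growth alone, with one evaluation of the data per iteration.
\end{remark}

\subsection{Max-type functions}

To reduce the number of calls to $n+1$, we keep a \emph{library} $\Lib\subset\Pol$ of the distinct jets seen in all iterations so far and use it to plan where to call the oracle. Old jets are accurate enough for planning. The subproblems \eqref{eq:fit} use only fresh data.

Fix $\psi$ and $w$. In this subsection, the order and the leading form of $P\in\Pol$ are those of $P\circ\psi$. We use three notions:
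\begin{itemize}
\item A point $u$ is \emph{generic} if $u_n\ne0$ and no leading form of a nonzero element of $\Lib$ or $\Lib-\Lib$ vanishes at $u$. Generic points are open and dense.
\item A polynomial $P\in\Lib$ is \emph{visible} at a generic point $u$ if the leading form of $P-P'$ is positive at $u$ for all other $P'\in\Lib$. Equivalently, $P$ is the largest element of $\Lib$ at $\psi(\delta_tu)$ for all small $t$.
\item A generic point $u$ is a \emph{gap} if every $P\in\Lib$ of order at most $p\omega$ has a negative leading form at $u$.
\end{itemize}
Alg.~\ref{alg:plan} computes a list of calls, the \emph{plan}, without making any of them.

\begin{algorithm}[ht]
\caption{Plan for a library $\Lib$}\label{alg:plan}
\begin{algorithmic}[1]
\State Let $\psi=\id$, $w=(1,\dots,1)$, $\M=\emptyset$. If there is a gap $u$, plan the direct call with $u$ and stop.\label{st:gap0}
\State Choose visible polynomials whose gradients at $0$ are an affine basis of $\aff\{\nabla P(0):P\in\Lib\}$. For each of them, plan a direct call with a point where it is visible, and add it to $\M$ with mark $1$.\label{st:basis}
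\While{$\K\ne\{0\}$}\label{st:loop}
\State Replace $\F=(\psi,w,\M)$ by its successor.\label{st:succ}
\State If there is a gap $u$, plan the call $(\F,u)$ and stop.\label{st:gap}
\While{some $P\in\Lib$ of order $\mu\le1$ is visible at some $u$ and $\K$ does not annihilate its leading form}\label{st:mark}
\State Plan the call $(\F,u)$, and then add $(P,\mu)$ to $\M$.
\EndWhile
\EndWhile
\end{algorithmic}
\end{algorithm}

The set of gaps and the set where a polynomial is visible are open and given by polynomial inequalities. By the Tarski--Seidenberg theorem, whether such a set is empty is decided by the signs of finitely many computable integer polynomials in its coefficients \cite{BPR}. If it is not empty, we take its first point in a fixed enumeration of $\mathbb Q^n$. Hence Alg.~\ref{alg:plan} is a program as in Lem.~\ref{lem:tests}.

\begin{lemma}\label{lem:plan}
For every finite $\Lib\subset\Pol$, the exact run of Alg.~\ref{alg:plan} is well-defined and terminates. It plans at most $n+1$ calls and marks no polynomial twice. If it does not stop at a gap, the final normal form is complete.
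\end{lemma}

\begin{proof}
\textbf{Part 1:} We claim that at Step~\ref{st:loop}, $\F$ is always a normal form such that
\begin{enumerate}[label=(I\arabic*),leftmargin=1.2cm]
\item $\omega\ge1/p$,
\item $\K$ annihilates the leading form of every visible polynomial of order at most $1$,
\item there is a point at which all $P\in\Lib$ of order less than $1$ have a negative leading form.
\end{enumerate}
If there is no gap in Step~\ref{st:gap0}, then by separation, $0$ lies in the convex hull of the gradients $\nabla P(0)$, $P\in\Lib$. Each vertex of this polytope is the gradient of a visible polynomial, as one sees at a generic point in the interior of its normal cone. So Step~\ref{st:basis} is possible and yields (N3). Then $\K$ consists of the constant fields orthogonal to all gradients, and (I1)--(I3) hold.

Part 2 will show that (I3) survives Step~\ref{st:succ}. Since (I3) is an open condition, it then holds at a generic point. If this point is not a gap, some polynomial of order at most $p\omega$ has a positive leading form there. By (I3) its order is at least $1$, which gives (I1). The loop in Step~\ref{st:mark} preserves (N1)--(N3), decreases $\dim\K$ in every pass, and ends with (I2).

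\textbf{Part 2:} The map $\chi$ of Lem.~\ref{lem:successor} commutes with $\delta_t$, so it preserves orders, the set of visible polynomials, and (I3). We apply it and keep the old weights for the moment. By (I2), the leading forms of visible polynomials of order at most $1$ now depend only on $v$. Let $(v^0,z^0)$ be as in (I3). Choose a bounded open neighborhood $V$ of $v^0$ on which those of order less than $1$ are negative.

Let $u=(v,z)$ be generic with $v\in V$. The polynomial visible at $u$ has order less than $1$ and a negative leading form, or order $1$ and a leading form depending only on $v$, or order greater than $1$. In each case, \eqref{eq:lead} gives
\[
\limsup_{t\searrow0}\ t^{-1}\max_{P\in\Lib}P(\psi(\delta_tu))\le C,
\]
with $C$ independent of $u$. By \eqref{eq:lead} and the density of generic points, it follows for \emph{every} $P\in\Lib$ that on $V\times\R^{n-c^+}$,
\begin{equation}\label{eq:bounded}
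\lead(P\circ\psi)\le0\ \text{ if }\ord(P\circ\psi)<1,\qquad\lead(P\circ\psi)\le C\ \text{ if }\ord(P\circ\psi)=1 .
\end{equation}

Now give the variables $z$ a weight $\sigma\in(\omega^+,\omega)$. By the definition of $\omega^+$, the set $\Lib'$ of elements of $\Lib$ of order less than $1$ and their leading forms do not depend on $\sigma$. Taking $\sigma$ close to $\omega$ shows two things about each $P\in\Lib'$. First, its old order is less than $1$, or it equals $1$ and the old leading form depends on $z$. Second, its leading form for $\sigma$ is the part of highest degree in $z$ of the old one. By \eqref{eq:bounded}, this part is nonpositive on $V\times\R^{n-c^+}$. These finitely many polynomials are nonzero, so they are all negative at some point $(v^1,z^1)$.

Finally, let $P\in\Lib$ have order less than $1$ for the weight $\omega^+$. Taking $\sigma$ close to $\omega^+$ shows that $P\in\Lib'$, and that its leading form for $\sigma$ is the part of lowest degree in $z$ of its leading form for $\omega^+$. The latter is therefore negative at $(v^1,\lambda z^1)$ for all small $\lambda>0$. This proves (I3) for the successor.

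\textbf{Part 3:} Termination follows from Lem.~\ref{lem:successor}(c), and completeness from (I1). After Step~\ref{st:basis} we have $|\M|+\dim\K=n+1$. This sum does not increase when a polynomial is marked. It does not increase in Step~\ref{st:succ} either, since $\dim\K^+\le n-c^+=\dim\K$. So $|\M|\le n+1$ throughout, and $|\M|\le n$ in Step~\ref{st:gap}. The plan has one call for each marked polynomial and at most one for a gap, hence at most $n+1$ calls. If a marked polynomial $Q_k$ has order at most $1$, its leading form is $h_k$ by (N1), so it is not marked again.
\end{proof}

Alg.~\ref{alg:max} executes the plan and revises it whenever the oracle reveals a new jet. The library is initially empty.

\begin{algorithm}[ht]
\caption{Iteration $j$ under (A2)}\label{alg:max}
\begin{algorithmic}[1]
\For{each call in the plan for $\Lib$, in order}
\State Make the call. If it belongs to the $k$-th marked polynomial, use the answer as $T_k$.
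\State If the observed jet is farther than $\gamma$ from $\Lib$, add it to $\Lib$ and restart iteration $j$.
\EndFor
\State If the plan ends with a gap, report failure.
\State Solve \eqref{eq:fit} for the final normal form and \Return $x^{j+1}:=\bar x$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:max}
Assume (A2) and let $N:=\min\{|S|,n+1\}$. There is some $\eps_{\max}>0$ such that for all $\eps_1\in(0,\eps_{\max}]$ and $x^1\in\Bcl_{\eps_1}(x^*)$, Alg.~\ref{alg:max} generates points with $\|x^j-x^*\|\le\eps_j$ for all $j$. Every pass through a plan makes at most $N$ oracle calls, and there are at most $|S|$ restarts in total. In particular, $x^{j+1}$ is available after at most $N(j+|S|)$ calls.
\end{theorem}

\begin{proof}
We use induction over the calls, with the notation of the proof of Thm.~\ref{thm:piecewise}.

\textbf{Part 1:} All observed jets so far have errors $O(r_1)=o(\gamma)$. Hence a jet is added to the library exactly when the corresponding exact jet is new, and there are at most $|S|$ restarts. By Lem.~\ref{lem:tests}, we may identify $\Lib$ with a list of distinct exact jets and the plan with the exact plan, up to errors of at most $\gamma$ in the maps $\psi$. There are finitely many such plans, and finitely many ways to replace their marked polynomials by other jets of $f$. So constants are again uniform.

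\textbf{Part 2:} Consider a call of the form \eqref{eq:point} that was planned for a polynomial $Q$ visible at $u$. Suppose that it returns a function with jet $P\in\Lib$, $P\ne Q$. By (A2), this function is at least as large at $y$ as a selection function with jet $Q$. So \eqref{eq:taylor2} gives
\[
(Q-P)(\psi(\delta_tu'))\le Ct^{(p+1)\omega}.
\]
The leading form of $Q-P$ is positive at $u$, so \eqref{eq:lead} implies
\begin{equation}\label{eq:tie}
\ord((Q-P)\circ\psi)\ge(p+1)\omega .
\end{equation}
This inequality persists in all later normal forms of the plan, because $\chi$ preserves orders and none of the ratios $w_i/\omega$ decreases in passing to a successor. As $(p+1)\omega>1$, the polynomials $P\circ\psi$ and $Q\circ\psi$ have the same terms of weight at most $1$ in all these normal forms. In particular, $\nabla P(0)=\nabla Q(0)$. Replacing $Q$ by $P$ therefore changes neither (N1)--(N3) nor $\K$.

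Consequently, until a restart occurs, the normal forms of the plan are normal forms for the jets that were actually returned. Lem.~\ref{lem:fit}(a) then shows that the next call is again of the form \eqref{eq:point}.

\textbf{Part 3:} Suppose that the call at a gap $u$ is reached. By \eqref{eq:lead}, every $P\in\Lib$ satisfies $P(\psi(\delta_tu'))\le o(1)\,t^{p\omega}$. By \eqref{eq:large}, the returned jet is new. So failure is never reported, and $|\Lib|<|S|$ in this case. Together with Lem.~\ref{lem:plan}, this bounds the number of calls in any pass by $N$. A pass without restart ends with a complete normal form, and Lem.~\ref{lem:fit}(b) gives $\|x^{j+1}-x^*\|\le Cr_j^\rho\le\eps_{j+1}$.
\end{proof}

\section{Globalization}\label{sec:global}

To compare our methods with arbitrary ones, we must remove the need for initial data. As in \cite{GU1,GU2}, we attempt the local method with smaller and smaller radii and abandon unsuccessful attempts. Since only the order matters here, a grid search suffices to provide the starting points.

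\begin{theorem}\label{thm:global}
Let $m\in\N\cup\{\infty\}$ and $N:=\min\{m,n+1\}$. There is a method, depending only on $U$, $p$, $q$, and $m$, whose order per oracle call is at least $\rho^{1/N}$ on every $f$ that satisfies (A2) with $|S|\le m$. The same holds for (A1) with $N:=\min\{m,\binom{n+p}{p}\}$.
\end{theorem}

\begin{proof}
\textbf{Part 1:} Fix a dense sequence $(a^i)_i$ in $U$. Attempt $k$ uses $\eps_1=2^{-k}$, where we begin with $k$ so large that the conditions after \eqref{eq:radii} hold from then on. It chooses $x^1$ with the least function value in the finite set $U\cap\Bcl_k(0)\cap\eps_1^{p+1}\mathbb Z^n$ and runs Alg.~\ref{alg:max} or Alg.~\ref{alg:piecewise}, respectively. In the iterations $j=i^2$ it also evaluates $f(x^j)$ and $f(a^i)$. We move on to attempt $k+1$ as soon as one of the following occurs:
\begin{itemize}
\item a step is undefined, reports failure, or requires a call outside $U$;
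\item an algebraic computation takes more than $k$ operations, a pass needs more than $N$ calls, or there have been more than $k$ restarts;
\item $\min_{i'\le i}f(a^{i'})<f(x^j)-\sqrt{\eps_j}$ for some $j=i^2$.
\end{itemize}
The approximation $\hat x^l$ is the latest iterate.

\textbf{Part 2:} Near $x^*$ we have $f(x)-f^*\le C\|x-x^*\|$. For large $k$, \eqref{eq:growth} thus gives $\beta\|x^1-x^*\|^p\le C\eps_1^{p+1}$, so $x^1\in\Bcl_{\eps_1}(x^*)$. Then Thm.~\ref{thm:max} or Thm.~\ref{thm:piecewise} applies, the algebraic computations have bounded length, and $f(x^j)-f^*\le\sqrt{\eps_j}$ for all $j$. Hence some attempt is never abandoned.

\textbf{Part 3:} Consider this attempt, for which $k$ need not be large. The constraint in \eqref{eq:fit} gives $\|x^{j+1}-x^j\|\le\eps_j$, so $x^j$ is within $2\eps_j$ of a limit. The last test and the density of $(a^i)_i$ imply $f(x^{i^2})\to f^*$. By \eqref{eq:growth}, the limit is $x^*$. The point $x^j$ is reached after at most $Nj+O(\sqrt j)$ calls, and $\log(1/\eps_j)\ge\rho^j/C$. This proves the claim.
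\end{proof}

\section{Limits on the order of convergence}\label{sec:lower}

We now use a resisting oracle in the sense of Nemirovski and Yudin \cite{NY}. It maintains $N$ parameters, each of which moves the minimum. An oracle call concerns only one parameter, and a call at distance $r$ from the minimum leaves this parameter uncertain by about $r^\rho$.

\begin{theorem}\label{thm:lower}
Let $U$ be the open unit ball. Let either $p=1$ and $N=n+1$, or $p\ge2$ and $1\le N\le n$. For every method there are a function $f$ satisfying (A2), a choice of active indices for Oracle 1, and $C>0$ such that
\[
\|\hat x^l-x^*\|\ge\exp\big(-Cl^2\rho^{l/N}\big)\qquad\forall l\in\N .
\]
Here $|S|=N$ if $p=1$ or $p$ is even, and $|S|=2N$ otherwise.
\end{theorem}

\begin{proof}
We may assume that the method never calls the oracle twice at the same point.

\textbf{Part 1:} Let $\ell_i(x):=x_i$ for $i\le n$ and $\ell_{n+1}(x):=-\sum_ix_i$. We will construct functions $\xi_1,\dots,\xi_N$ and put $g_i:=\ell_i-\xi_i$. For $p=1$, the selection functions are the $g_i$. For $p\ge2$, they are $\pm g_i^p+\sum_{k>N}x_k^2$, where only the plus sign is used if $p$ is even.

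Define $B:\R^N\to\R^n$ by $(B\theta)_i:=\theta_i-\frac1N\sum_k\theta_k$ for $p=1$, and by $B\theta:=(\theta,0)$ for $p\ge2$. Its operator norm is at most $1$, and its columns have norm at least $1/N$. The number $\ell_i(B\theta)-\theta_i$ does not depend on $i$, and it is zero for $p\ge2$. Fix a $\C^\infty$ function $\zeta:\R^n\to[0,1]$ with compact support in $U$ that equals $1$ on $\Bcl_{1/2}(0)$.

We maintain a closed box $Z\subset\R^N$ and candidates
\[
\xi_i^\theta=\bar\xi_i+(\theta_i-\bar\theta_i)\bar\zeta_i,\qquad\theta\in Z,
\]
where $\bar\xi_i$ and $\bar\zeta_i$ are smooth, with $\bar\xi_i=\bar\theta_i$ and $\bar\zeta_i=1$ on $BZ$. Initially $Z=[0,b]^N$ for a small $b>0$, and $\bar\xi_i=0$, $\bar\theta_i=0$, $\bar\zeta_i=1$.

\textbf{Part 2:} Let the $l$-th call be at $y^l$. We claim that for some $\kappa\in(0,1/32]$ depending only on $N$, there is a translate $Z'\subseteq Z$ of $\kappa Z$ such that
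\begin{enumerate}[label=(\roman*)]
\item $y^l$ and $\hat x^{l-1}$ have distance at least $4r_l$ from $BZ'$, where $r_l:=\diam Z'$,
\item one and the same selection function is active at $y^l$ for all $\theta\in Z'$.
\end{enumerate}
Indeed, $B$ maps the endpoints and the midpoint of a longest edge of $Z$ to points at mutual distance at least $\diam Z/(2N^{3/2})$. One of these images is at least half as far from both $y^l$ and $\hat x^{l-1}$. Shrinking $Z$ towards the corresponding point by the factor $1/(32N^{3/2})$ gives (i). The numbers $g_i(y^l)$ are affine in $\theta$. So the new box is covered by at most $2N$ convex sets, on each of which a fixed $g_i(y^l)$ (for $p=1$) or $\pm g_i(y^l)$ (for $p\ge2$) is largest. One of them has relative volume at least $1/(2N)$. Being convex, it contains a copy of the box scaled by a factor depending only on $N$, which gives (ii).

Let $i=i_l$ be the index of the function $g_i$ in (ii), and let $\theta^l$ be the center of $Z'$. We answer the call with this selection function for $\theta=\theta^l$. Then we update
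\[
\bar\xi_i:=\xi_i^{\theta^l},\qquad\bar\theta_i:=\theta_i^l,\qquad\bar\zeta_i:=\zeta_l:=\zeta\big((\cdot-B\theta^l)/(4r_l)\big).
\]
The next box $Z$ is $Z'$ with its $i$-th side shortened about the midpoint to length $r_l^\rho/l$, if it is longer than that. The properties from Part 1 are preserved. By (i) and since the boxes are nested, $\zeta_l$ vanishes near each of $y^1,\dots,y^l$.

\textbf{Part 3:} The boxes shrink to a point $\theta^*$. Let $x^*:=B\theta^*$, and let $\xi_i$ be the limit of the candidates $\xi_i^{\theta^*}$. By construction,
\[
E_i:=\theta_i^*-\xi_i=\sum_{l:\,i_l=i}a_l(1-\zeta_l)\qquad\text{with }|a_l|\le r_l^\rho/l .
\]
Near $y^l$, the functions $\xi_i$ agree with the candidates of step $l$ for some $\theta\in Z'$ with $\theta_{i_l}=\theta^l_{i_l}$. Namely, $\theta_i$ is the value at which the $i$-th parameter is next fixed, or $\theta_i^*$ if this never happens. By (ii), all answers are therefore correct for the limit function $f$.

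Let $d:=x-x^*$. We have $\zeta_l(x)=1$ for $\|d\|\le r_l$ and $\zeta_l(x)=0$ for $\|d\|\ge5r_l$, and $r_{l+1}\le r_l/32$. Hence $E_i$ is $\C^\infty$ away from $x^*$, and
\[
|E_i(x)|\le2r_1^{\rho-1}\|d\|,\qquad\|D^\nu E_i(x)\|=o(\|d\|^{\rho-\nu})\quad(d\to0)
\]
for every $\nu\ge0$. Up to a common additive constant in the case $p=1$, we have $g_i(x)=\ell_i(d)+E_i(x)$. If $b$ is small, then $x^*\in U$, and the first estimate implies \eqref{eq:growth}. By the second estimate and the product rule, the $\nu$-th derivative of $(\ell_i(d)+E_i(x))^p-\ell_i(d)^p$ is
\[
o(\|d\|^{p-1+\rho-\nu})=o(\|d\|^{q+1-\nu}).
\]
So the selection functions are $\C^{q+1}$ at $x^*$ as well, and (A2) holds.

\textbf{Part 4:} Let $b_i<1$ be the $i$-th side length of $Z$. Step $l$ replaces it by $\kappa b_i$ if $i\ne i_l$. Since $r_l\ge\kappa b_i$, it replaces it by at least $(\kappa b_i)^\rho/l$ if $i=i_l$. Some index $i$ occurs at most $l/N$ times among $i_1,\dots,i_l$. After $l$ steps, it satisfies
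\[
\log(1/b_i)\le\rho^{l/N}\big(\log(1/b)+l\log(l/\kappa)\big).
\]
By (i) in step $l+1$, we have $\|\hat x^l-x^*\|\ge4r_{l+1}\ge\kappa b_i$, and the claim follows.
\end{proof}

Thm.~\ref{thm:global} and Thm.~\ref{thm:lower} together give the main result.

\begin{corollary}\label{cor:optimal}
Let $U$ be the open unit ball in $\R^n$, let $1\le p\le q$, and let $m\in\N\cup\{\infty\}$. Let $R(m)$ be the supremum of the orders per call of Oracle 1 that a deterministic method can guarantee for all $f$ satisfying (A2) with $|S|\le m$.
\begin{enumerate}[label=(\alph*)]
\item It holds $(q+2-p)^{1/(n+1)}\le R(\infty)\le(q+2-p)^{1/n}$.
\item If $p=1$ and $m\ge n+1$, then $R(m)=(q+1)^{1/(n+1)}$.
\item If $p$ is even and $m\le n$, then $R(m)=(q+2-p)^{1/m}$.
\end{enumerate}
Statements (b) and (c) also hold with (A1) in place of (A2).
\end{corollary}

\section{Discussion and outlook}\label{sec:outlook}

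For finite max-type functions with growth of order $p\le q$, we determined the optimal order of convergence up to one oracle call per iteration. Beyond $n+1$, the number of selection functions affects only the initial phase of our method. Several questions remain:
\begin{itemize}
\item For $p\ge2$ we do not know the exact value of $R(\infty)$. The additional call in Lem.~\ref{lem:plan} accounts for the unknown value $f^*$. Function values are approximated more accurately than derivatives, so it may be possible to make this call less often.
\item The algorithms were designed to settle the order, and we have not tested them numerically. Alg.~\ref{alg:plan} solves systems of polynomial inequalities, although in the setting of Thm.~\ref{thm:max} it runs at most $|S|+1$ times. Lem.~\ref{lem:fit} only needs a feasible point of \eqref{eq:fit} with objective value $O(r^{q+1})$, which suggests replacing the global solution by Gauss--Newton steps.
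\item Thm.~\ref{thm:lower} uses selection functions that are only known to be $\C^{q+1}$, as in the assumptions of \cite{GU1}. For smoother ones, interpolation of old oracle data may give a higher order.
\item Our proofs use that $f$ has finitely many jets at $x^*$. They do not apply to the largest eigenvalue of a matrix function, for which a different form of the library would be needed.
\end{itemize}

\end{document}
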